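\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\at}[2]{#1\,\sharp\,#2}
\newcommand{\qg}[1]{\xleftarrow{\,#1\,}}
\newcommand{\m}[1]{\mathit{#1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\col}{\mathrm{col}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Cost of Reducing Similarities to Qualifications:\\
A Dichotomy for Derivation Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
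\maketitle

\begin{abstract}
Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz showed that every program of the similarity-based scheme $SQLP(\R,\D)$ has an equivalent in the qualified scheme $QLP(\D)$, which uses only syntactic unification. We determine how much longer derivations must become in such a reduction. We consider finite programs over finite signatures and atomic goals. The \emph{overhead} is the length of a shortest successful derivation in the target program, as a function of $n$, the size of the goal plus the corresponding length in the source program.

The original transformation has worst-case overhead $2^{\Theta(n)}$, already over the certainty domain $\U$. We give a transformation whose overhead is always $2^{O(n/\log n)}$, and is $O(n^5)$ if $\D$ has no \emph{crossing}, a configuration that cannot occur in a totally ordered domain. Over every domain with a crossing, such as $\U\times\W$, we construct a non-recursive program of three clauses for which \emph{every} equivalent $QLP(\D)$ program has overhead $2^{\Omega(n/\log n)}$. These bounds are unconditional. For ground goals the overhead can be lowered to $2^{O(\sqrt n)}$. Over domains with a crossing this is optimal under the nondeterministic exponential time hypothesis.
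\end{abstract}

\section{Introduction}

Uncertainty has entered Logic Programming by two routes. One attaches weights to clauses. It goes back to van Emden \cite{VE86} and leads to the scheme $QLP(\D)$ of \cite{RR08}, where the weights come from a lattice $\D$, called a qualification domain, and attenuate the value that a clause passes from its body to its head. The other route relaxes unification by means of a similarity relation $\R$ between symbols \cite{Ses02}. For similarity degrees in $[0,1]$, the second approach was reduced to a weighted one in \cite{MOV04}.

Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR08} combined both features in the scheme $SQLP(\R,\D)$. Their main theorem says that similarity can be eliminated over every qualification domain: a program $\Prog$ derives the same qualified atoms as a certain $QLP(\D)$ program $S_\R(\Prog)$. They proposed this as an efficient way to implement similarity-based reasoning, and later extended it to constraints and non-transitive relations \cite{CRR14}. The theorem does not say how much work $S_\R(\Prog)$ needs to answer a goal, or whether another program could do better.

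This paper answers both questions for the length of successful derivations. Fix a finite program over a finite signature, and let $n$ bound the size of an atomic goal plus the length of its shortest proof. The table shows how many steps an equivalent $QLP(\D)$ program needs for such a goal. The upper bounds hold for each source program, with constants depending on it. The lower bounds hold for one fixed source program and all its equivalents.
\begin{center}
\begin{tabular}{l|l|l}
 & arbitrary goals & ground goals\\ \hline
$\D$ has no crossing & $O(n^5)$ & $O(n^5)$\\
$\D$ has a crossing & $2^{\Theta(n/\log n)}$ & $2^{O(\sqrt n)}$, and not $2^{o(\sqrt n)}$ under NETH
\end{tabular}
\end{center}
Here NETH is the nondeterministic exponential time hypothesis. By comparison, $S_\R(\Prog)$ can need $2^{\Omega(n)}$ steps even over the domain $\U$ of certainty degrees, which has no crossing. The original transformation can therefore be improved in both rows, but a polynomial bound for all programs and goals is possible exactly in the first.

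A \emph{crossing} consists of two attenuation values and two similarity degrees such that, at some threshold, each attenuation value tolerates one degree and rejects the other. Crossings do not occur when $\D$ is totally ordered, as in \cite{Ses02}, nor when attenuation is the lattice meet. They do occur in the product $\U\times\W$ of certainty degrees and weighted proof depths, one of the basic examples of \cite{CRR08}. In their presence a single transitive relation imposes two incomparable equivalences on terms, and these suffice to compute with exponentially long truth tables.

The idea of constraining exponentially many leaves of a term at once comes from structural subtyping \cite{Tiu92,Fre02}. Constraints over several similarity relations were studied in \cite{DKMP20}. To our knowledge, neither the dichotomy nor the exponents $n/\log n$ and $\sqrt n$ appear in that work. Subsection~\ref{sec:related} gives a fuller comparison.

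Section~\ref{sec:domains} recalls domains and similarity relations and introduces crossings. Section~\ref{sec:constraints} defines overhead, turns proofs into constraint systems and bounds their smallest solutions. Section~\ref{sec:cost} contains the new transformation, the lower bounds and an example. Section~\ref{sec:conclusions} concludes.

\section{Qualification Domains and Similarity Relations}\label{sec:domains}

\subsection{Qualification Domains}

A \emph{qualification domain} $\D=\langle D,\sqsubseteq,\bot,\top,\circ\rangle$ is a bounded lattice with an associative, commutative and monotonic operation $\circ$ satisfying
\[
d\circ\top=d,\qquad d\circ\bot=\bot,\qquad d\circ(e\sqcap e')=(d\circ e)\sqcap(d\circ e').
\]
Hence $d\circ e\sqsubseteq e$. We do not need the additional strictness axiom of \cite{CRR08}, which is also omitted in \cite{CRR14}. The standard examples are $\U=\langle[0,1],\le,0,1,\times\rangle$, $\W=\langle[0,\infty],\ge,\infty,0,+\rangle$, and their cartesian products.

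\begin{definition}
A \emph{crossing} in $\D$ is a tuple $(a_1,a_2,\lambda_1,\lambda_2,\beta)$ of elements such that, for $i,j\in\{1,2\}$,
\[
\beta\sqsubseteq a_i\circ\lambda_j\iff i=j .
\]
\end{definition}

Note that $\beta$, $a_1$ and $a_2$ are then different from $\bot$.

\begin{example}
\begin{enumerate}
\item A totally ordered domain has no crossing. If, say, $\lambda_1\sqsubseteq\lambda_2$, then $\beta\sqsubseteq a_1\circ\lambda_1\sqsubseteq a_1\circ\lambda_2$.
\item A domain with $\circ=\sqcap$ has no crossing, because $\beta\sqsubseteq a_1$ and $\beta\sqsubseteq\lambda_2$ give $\beta\sqsubseteq a_1\circ\lambda_2$.
\item $\U\times\W$ has the crossing $a_1=\lambda_2=(\frac12,0)$, $a_2=\lambda_1=(1,1)$, $\beta=(\frac12,1)$. Indeed $a_i\circ\lambda_i=\beta$, whereas $a_1\circ\lambda_2=(\frac14,0)$ is too uncertain and $a_2\circ\lambda_1=(1,2)$ is too deep. \qed
\end{enumerate}
\end{example}

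\subsection{Similarity Relations}

Throughout, $\Sigma$ is a finite signature of predicate symbols and constructors. Its set $CS$ of constructors contains a constant $c_0$. A \emph{similarity relation} $\R$ maps pairs of symbols to $D$. It is symmetric, satisfies $\R(c,c)=\top$ and $\R(c,c')\sqcap\R(c',c'')\sqsubseteq\R(c,c'')$, and is $\bot$ on symbols of different kind or arity. It extends to terms and atoms by
\[
\R(c(t_1,\dots,t_r),c'(t'_1,\dots,t'_r))=\R(c,c')\sqcap\textstyle\bigsqcap_i\R(t_i,t'_i),
\]
with value $\bot$ for different arities. A variable has degree $\top$ with itself and $\bot$ with every other term.

By an \emph{equivalence} we mean an equivalence relation $E$ on $CS$ that relates only constructors of equal arity. It extends to ground terms: $c(\bar t)\mathrel{E}c'(\bar t')$ iff $c\mathrel{E}c'$ and $t_i\mathrel{E}t'_i$ for all $i$. For $\bot\ne\beta\sqsubseteq a$ define the \emph{cut}
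\[
E_{a,\beta}=\{(c,c')\in CS\times CS\mid\beta\sqsubseteq a\circ\R(c,c')\}.
\]
Since $\circ$ distributes over $\sqcap$, this is an equivalence, and ground terms satisfy $t\mathrel{E_{a,\beta}}t'$ iff $\beta\sqsubseteq a\circ\R(t,t')$.

\begin{lemma}\label{lem:cuts}
If $\D$ has no crossing, the cuts with a common $\beta$ are totally ordered by inclusion. If $\D$ is totally ordered, so is the family of all cuts.
\end{lemma}

\begin{proof}
Suppose that $E_{a_1,\beta}$ and $E_{a_2,\beta}$ are incomparable. Let $\lambda_i$ be the degree of a pair that belongs to $E_{a_i,\beta}$ and not to the other cut. This gives a crossing. For the second claim, every cut is the preimage under $\R$ of an upward closed subset of $D$, and such subsets of a chain are nested.
\end{proof}

\section{Proofs and Similarity Constraints}\label{sec:constraints}

\subsection{Programs, Goals and Overhead}

An $SQLP(\R,\D)$ program $\Prog$ is a finite set of clauses $H\qg{e}B_1,\dots,B_j$ with $e\ne\bot$. We recall its semantics from \cite{CRR08}. Replace every occurrence of a variable $X$ in $H$, except the first, by a fresh variable $X'$, and record the condition $X\sim X'$. This yields a linear atom $H_\ell$ and a set $S$ of conditions. Each of the finitely many atoms $H'$ with $w=\R(H_\ell,H')\ne\bot$ gives a \emph{rule} $(H',e,w,S,\bar B)$. For any substitution $\theta$, the rule infers $\at{H'\theta}{d}$ from the premises $\at{B_i\theta}{d_i}$, provided that
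\begin{equation}\label{eq:step}
\bot\ne d\sqsubseteq e\circ\Bigl(w\sqcap\bigsqcap_{X\sim Y\in S}\R(X\theta,Y\theta)\sqcap\bigsqcap_i d_i\Bigr).
\end{equation}
A $QLP(\D)$ program has the same syntax, but the only rule of a clause is $(H,e,\top,\emptyset,\bar B)$. In both cases $\Prog\vdash\at Ad$ means that $\at Ad$ has a finite proof tree.

A finite $QLP(\D)$ program $\Q$ is \emph{equivalent} to $\Prog$ if both derive the same $\at Ad$ for all $\Sigma$-atoms $A$. The program $\Q$ may have any size and may use auxiliary predicates and constructors. Theorem~1 of \cite{CRR08} states that $S_\R(\Prog)=\Prog_S\cup\Prog_\sim\cup\Prog_{\rm pay}$ is equivalent to $\Prog$, where:
\begin{itemize}
\item $\Prog_S$ has a clause $H'\qg{e}\m{pay}_w,S,\bar B$ for each rule;
\item $\Prog_\sim$ has the fact $X\sim X\qg\top$ and, whenever $\R(c,c')\neq\bot$, the clause
$c(\bar X)\sim c'(\bar Y)\qg\top\m{pay}_{\R(c,c')},X_1\sim Y_1,\dots,X_r\sim Y_r$;
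\item $\Prog_{\rm pay}$ has the fact $\m{pay}_w\qg w$ for each $\m{pay}_w$ that occurs.
\end{itemize}

\begin{definition}
A \emph{goal} $G=\at A\beta$ consists of a $\Sigma$-atom $A$ and a threshold $\beta\ne\bot$. Its size $|G|$ is the number of occurrences of symbols and variables in $A$. An \emph{answer} is a substitution $\sigma$ of $\Sigma$-terms such that $\at{A\sigma}{\beta}$ is derivable. We write $\cost_\Prog(G)$ for the least number of nodes in a proof tree of an answer, or $\infty$ if there is none. The \emph{overhead} of a program $\Q$ equivalent to $\Prog$ is the function
\[
n\longmapsto\sup\{\cost_\Q(G)\mid |G|+\cost_\Prog(G)\le n\}.
\]
The \emph{ground overhead} is defined in the same way, with $A$ required to be ground.
\end{definition}

A node of a $QLP(\D)$ proof tree corresponds to one resolution step. Thus $\cost_\Q$ measures successful derivations and does not charge for the search that finds them.

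\subsection{From Proofs to Constraints}

A \emph{skeleton} is a finite tree whose nodes $u$ carry rules $(H_u,e_u,w_u,S_u,\bar B_u)$, with one child for each body atom. The rules are renamed apart from each other and from the goal. The \emph{equations} of the skeleton for an atom $A$ equate $A$ with the head at the root, and each body atom with the head at the corresponding child. Let $a_u$ be the $\circ$-product of the attenuation values on the path from the root to $u$, both ends included.

\begin{lemma}\label{lem:skeleton}
A substitution $\theta$ instantiates a skeleton to a proof tree of $\at{A\theta}{\beta}$, with suitable qualification values at the other nodes, iff it solves the equations and
\begin{equation}\label{eq:value}
\beta\sqsubseteq\bigsqcap_u a_u\circ\Bigl(w_u\sqcap\bigsqcap_{X\sim Y\in S_u}\R(X\theta,Y\theta)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Define $v_u$ bottom-up as the right-hand side of \eqref{eq:step}, with the values $v_{u'}$ of the children in place of the $d_i$. By distributivity, the value at the root is the right-hand side of \eqref{eq:value}. In any proof tree the qualification at $u$ is at most $v_u$, so \eqref{eq:value} is necessary. Conversely, $v_u\sqsubseteq v_{u'}$ for each child $u'$ of $u$, so \eqref{eq:value} implies that no $v_u$ is $\bot$. We may then label the root with $\beta$ and every other node $u$ with $v_u$.
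\end{proof}

\begin{definition}
A \emph{system} consists of a finite set $V$ of variables, \emph{definitions} $x=c(x_1,\dots,x_r)$, at most one for each $x\in V$, and \emph{constraints} $x\mathrel Ey$, where $E$ ranges over equivalences. A \emph{solution} assigns ground terms to $V$ so that all definitions and constraints hold. The \emph{DAG size} of a substitution is the number of distinct subterms of its values.
\end{definition}

Constraints between arbitrary terms can be put in this form by naming each occurrence of a non-variable subterm with a fresh variable. An equation is a constraint whose equivalence is the identity.

\begin{lemma}\label{lem:system}
Let $G=\at A\beta$ satisfy $|G|+\cost_\Prog(G)\le n$. There are a skeleton with at most $n$ nodes and a solvable system with $O(n)$ variables, every solution of which instantiates the skeleton to a proof of an answer to $G$. The system uses only the identity and cuts with threshold $\beta$.
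\end{lemma}

\begin{proof}
Take the skeleton of a smallest proof. Replacing all variables in that proof by $c_0$ decreases no similarity degree, so we may assume that it is ground. By \eqref{eq:value}, $\beta\sqsubseteq a_u\circ w_u\sqsubseteq a_u$ for all $u$. Form the system from the equations of the skeleton, taken argument by argument, and the constraints $X\mathrel{E_{a_u,\beta}}Y$ for $X\sim Y\in S_u$. Now apply Lemma~\ref{lem:skeleton}.
\end{proof}

\subsection{Small Solutions}\label{sec:small}

Nested equivalences always allow a solution of linear DAG size.

\begin{proposition}\label{prop:nested}
If the equivalences of a solvable system with $N$ variables are totally ordered by inclusion, then it has a solution of DAG size at most $N$.
\end{proposition}

\begin{proof}
Let $\theta$ be a solution. Order the variables by the height of $x\theta$, putting defined variables first among those of equal height. Construct $\eta$ in this order.
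\begin{itemize}
\item If $x=c(x_1,\dots,x_r)$ is a definition, put $x\eta=c(x_1\eta,\dots,x_r\eta)$.
\item Otherwise take the finest equivalence of the system that relates $x\theta$ to $z\theta$ for some earlier variable $z$, and put $x\eta=z\eta$. If there is no such equivalence, put $x\eta=c_0$.
\end{itemize}
The definitions hold, and the set of values of $\eta$ is closed under subterms. It remains to show that $x\theta\mathrel Ey\theta$ implies $x\eta\mathrel Ey\eta$ for every equivalence $E$ of the system. Assume that $y$ is earlier than $x$, and use induction on $x$. The two terms have equal height. So if $x$ is defined, then $y$ is defined too, their constructors are related by $E$, and the induction hypothesis applies to their arguments. If $x$ is not defined, the chosen $z$ satisfies $z\theta\mathrel Ex\theta\mathrel Ey\theta$. Hence $x\eta=z\eta\mathrel Ey\eta$ by transitivity and the induction hypothesis.
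\end{proof}

In general the values of undefined variables cannot be copied from other variables. We build them instead from a finite table, which treats all terms of the same shape together. From now on we assume that the system contains a definition $z_0=c_0$, adding one variable if necessary.

\begin{definition}\label{def:plan}
A \emph{plan} for a system consists of the following data.
\begin{enumerate}
\item A partition of $V$ into non-empty \emph{blocks}. Each block $s$ has a list $s_1,\dots,s_{r_s}$ of \emph{child} blocks, and the child relation is acyclic. Every constraint lies within one block. For every definition $x=c(x_1,\dots,x_r)$ with $x\in s$, we have $r=r_s$ and $x_i\in s_i$.
\item For each block $s$, a set $W_s$ of \emph{columns}. A column for $s$ is a map $\tau:s\to CS$ whose values have a common arity, called the arity of $\tau$, and such that $\tau(x)\mathrel E\tau(y)$ for every constraint $x\mathrel Ey$ in $s$.
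\item For each block $s$, a \emph{root column} $\tau_s\in W_s$ of arity $r_s$ and arity-preserving maps $g_{s,i}:W_{s_i}\to W_s$ for $1\le i\le r_s$. For every definition $x=c(x_1,\dots,x_{r_s})$ with $x\in s$, they satisfy
\[
\tau_s(x)=c,\qquad g_{s,i}(\tau)(x)=\tau(x_i)\quad\text{for all }\tau\in W_{s_i}.
\]
\end{enumerate}
\end{definition}

Given a plan, define recursively
\begin{gather*}
\Pos(s)=\{\varepsilon\}\cup\{i\rho\mid 1\le i\le r_s,\ \rho\in\Pos(s_i)\},\\
\col(s,\varepsilon)=\tau_s,\qquad\col(s,i\rho)=g_{s,i}(\col(s_i,\rho)).
\end{gather*}
Let $s\cdot\pi$ be the block reached from $s$ along the position $\pi$. The column $\col(s,\pi)$ has arity $r_{s\cdot\pi}$. So for each $x\in s$ there is a term $x\eta$ with position set $\Pos(s)$ and symbol $\col(s,\pi)(x)$ at $\pi$. Item 2 ensures that $\eta$ satisfies the constraints, and item 3 that it satisfies the definitions. We call $\eta$ the \emph{solution of the plan}.

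\begin{lemma}\label{lem:plan}
Every solvable system has a plan in which $|W_s|\le1+\sum_i|W_{s_i}|$ for all blocks $s$.
\end{lemma}

\begin{proof}
Let $\theta$ be a solution. The \emph{shape} of a term is its set of positions. Call a shape \emph{named} if it is the shape of some $x\theta$. For a ground term $t=c(t_1,\dots,t_r)$, put $t^*=c(t_1^*,\dots,t_r^*)$ if its shape is named, and $t^*=c_0$ otherwise. The shape of $t^*$ depends only on that of $t$. Related terms have equal shapes, so $t\mathrel Et'$ implies $t^*\mathrel Et'^*$. The definitions are preserved as well, so $x\mapsto(x\theta)^*$ is a solution. Each subterm of its values either is $c_0=(z_0\theta)^*$ or has the shape of some $(x\theta)^*$. We may therefore assume that all subterms of the values of $\theta$ have named shapes.

Put two variables in the same block when their values have the same shape. The children of a block are given by the immediate subshapes. For a position $\rho$ of the shape of $s$, let $\theta[s,\rho]$ be the column that maps $x\in s$ to the symbol of $x\theta$ at $\rho$. Let $W_s$ consist of these columns, and put $\tau_s=\theta[s,\varepsilon]$. For each $\tau\in W_{s_i}$, choose one $\rho$ with $\tau=\theta[s_i,\rho]$ and put $g_{s,i}(\tau)=\theta[s,i\rho]$. This is a plan. Finally, treating children before parents, shrink each $W_s$ to $\{\tau_s\}\cup\bigcup_ig_{s,i}(W_{s_i})$.
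\end{proof}

\begin{proposition}\label{prop:general}
Over a fixed finite signature, every solvable system with $N$ variables has
\begin{enumerate}
\item a solution of DAG size $2^{O(N/\log N)}$, and
\item a plan with $2^{O(\sqrt N)}$ columns.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q\ge2$ bound the number of constructors and let $r$ bound their arities. Take the plan of Lemma~\ref{lem:plan} and its solution $\eta$. Note that $|W_s|\le q^{|s|}$.

1. For $x\in s$, we say that the subterm of $x\eta$ at $\pi$ \emph{sits at} the block $s'=s\cdot\pi$. Composing the maps along $\pi$ gives a map $g:W_{s'}\to W_s$ with $\col(s,\pi\rho)=g(\col(s',\rho))$ for all $\rho\in\Pos(s')$. The subterm is thus determined by $s'$ and the function $\tau\mapsto g(\tau)(x)$ from $W_{s'}$ to $CS$. Consequently, at most $q^{q^{|s'|}}$ distinct terms sit at $s'$.

Call a block \emph{heavy} if it has more than $\frac12\log_qN$ variables, and \emph{light} otherwise. There are $h\le2N/\log_qN$ heavy blocks. At most $Nq^{\sqrt N}$ terms sit at light blocks. Every subterm is reached from one of these terms, or from a value $x\eta$, by a descending path that enters only heavy blocks. By acyclicity, this path has length at most $h$. The DAG size is therefore at most
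\[
\bigl(N+Nq^{\sqrt N}\bigr)(r+1)^h=2^{O(N/\log N)}.
\]

2. Call a block \emph{wide} if it has more than $\sqrt N$ variables. Let $h(s)$ be the greatest number of wide blocks on a descending path that starts at $s$, so that $h(s)\le\sqrt N$. We claim that $|W_s|\le(r+1)^{h(s)}q^{\sqrt N}$. If $s$ is not wide, this follows from $|W_s|\le q^{|s|}$. If $s$ is wide, then $h(s_i)\le h(s)-1$ for all its children, and the claim follows by induction from the inequality of Lemma~\ref{lem:plan}. Summing over the at most $N$ blocks gives the bound.
\end{proof}

\section{The Cost of Reducing Similarities to Qualifications}\label{sec:cost}

\subsection{A Program Transformation with Sharing}

The clauses $\Prog_\sim$ compare two terms as trees, so they may examine the same pair of subterms many times. We replace them by clauses that check a list of pairs, each pair once.

\begin{definition}
Let $\m{ok}$ and $\m{in}$ be new predicates. Let $\m{nil}$ be a new constant and $(X,Y){::}L$ a new ternary constructor. The program $T_\R(\Prog)$ is $S_\R(\Prog)$ with $\Prog_\sim$ replaced by the following clauses, all with attenuation value $\top$:
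\begin{align*}
X\sim Y&\gets\m{ok}((X,Y){::}L)\\
\m{ok}(\m{nil})&\gets\\
\m{ok}((X,X){::}L)&\gets\m{ok}(L)\\
\m{ok}((c(\bar X),c'(\bar Y)){::}L)&\gets\m{pay}_{\R(c,c')},\ \m{in}(X_1,Y_1,L),\dots,\m{in}(X_r,Y_r,L),\ \m{ok}(L)\\
\m{in}(X,Y,(X,Y){::}L)&\gets\\
\m{in}(X,Y,(U,V){::}L)&\gets\m{in}(X,Y,L)
\end{align*}
There is one clause of the fourth kind for each pair $c,c'\in CS$ with $\R(c,c')\ne\bot$.
\end{definition}

Extend $\R$ so that each auxiliary constructor is similar only to itself.

\begin{lemma}\label{lem:sim}
\begin{enumerate}
\item If $T_\R(\Prog)\vdash\at{t\sim t'}{d}$, then $d\sqsubseteq\R(t,t')$.
\item Let $t,t'$ be $\Sigma$-terms with at most $m$ distinct subterms each, and let $d=\R(t,t')\ne\bot$. Then $\at{t\sim t'}{d}$ has a proof with $O(m^4)$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
1. An atom $\m{in}(u,u',L)$ is derivable only if $(u,u')$ is an entry of $L$. We show by induction on proofs that, if $\at{\m{ok}(L)}{d}$ is derivable, then $d\sqsubseteq\R(u,u')$ for every entry $(u,u')$ of $L$. Only the fourth clause needs comment. Its first premise gives $d\sqsubseteq\R(c,c')$. The induction hypothesis for its last premise covers all entries of the tail, and these include the pairs of arguments. The definition of $\R$ on terms then covers the first entry.

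2. The terms have the same shape. List the distinct pairs $(t|_\pi,t'|_\pi)$ of corresponding subterms by non-increasing height. There are at most $m^2$ of them, and the first is $(t,t')$. Each entry either consists of two identical variables, or has root symbols of similarity at least $d$ and argument pairs that occur later in the list. So the list can be checked with qualification $d$ at every node. Each entry needs a bounded number of membership proofs, each with at most $m^2$ nodes.
\end{proof}

\begin{theorem}\label{th:upper}
For every finite $SQLP(\R,\D)$ program $\Prog$ over a finite signature, $T_\R(\Prog)$ is equivalent to $\Prog$ and has overhead $2^{O(n/\log n)}$. If $\D$ has no crossing, its overhead is $O(n^5)$.
\end{theorem}

\begin{proof}
Each step \eqref{eq:step} of $\Prog$ is simulated by the corresponding clause of $\Prog_S$. The additional premises are $\at{\m{pay}_w}{w}$ and $\at{X\theta\sim Y\theta}{\R(X\theta,Y\theta)}$, and the latter are supplied by Lemma~\ref{lem:sim}(2). Thus a proof with $\kappa$ nodes, whose substitutions have DAG size at most $m$, becomes a proof with $O(\kappa m^4)$ nodes.

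For the converse, let $\varphi$ replace each maximal subterm headed by an auxiliary constructor with $c_0$. This map commutes with the symbols of $\Sigma$, and $\R(t,t')\sqsubseteq\R(\varphi t,\varphi t')$. We show by induction on proofs that $T_\R(\Prog)\vdash\at Ad$ implies $\Prog\vdash\at{\varphi A}{d}$ whenever the predicate of $A$ is in $\Sigma$. The last step uses a clause of $\Prog_S$ with some substitution $\theta$. By Lemma~\ref{lem:sim}(1) and the induction hypothesis, the corresponding rule of $\Prog$ applies with the substitution $X\mapsto\varphi(X\theta)$. Since $\varphi$ fixes $\Sigma$-atoms, the two programs are equivalent.

Now let $|G|+\cost_\Prog(G)\le n$, and take the skeleton and the system of Lemma~\ref{lem:system}. Proposition~\ref{prop:general}(1) gives a solution of DAG size $m=2^{O(n/\log n)}$. If $\D$ has no crossing, Lemma~\ref{lem:cuts} and Proposition~\ref{prop:nested} give $m=O(n)$. In both cases $G$ has cost $O(nm^4)$ in $T_\R(\Prog)$.
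\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

Fix a crossing $(a_1,a_2,\lambda_1,\lambda_2,\beta)$. The constructors are a binary symbol $f$ and six constants $\langle i,j\rangle$, with $i,j\in\{0,1,2\}$ and $i\ne j$. We call $i$ the \emph{left colour} and $j$ the \emph{right colour}. Let $E_1$ relate the constants with the same left colour, and $E_2$ those with the same right colour. Both relate $f$ only to itself, and $E_1\cap E_2$ is the identity. For distinct constants put
\[
\R(c,c')=\begin{cases}
\lambda_1&\text{if }c\mathrel{E_1}c',\\
\lambda_2&\text{if }c\mathrel{E_2}c',\\
\lambda_1\sqcap\lambda_2&\text{otherwise.}
\end{cases}
\]
All other symbols are similar only to themselves. To check transitivity, take three distinct constants $c,c',c''$. If $(c,c')$ and $(c',c'')$ lie in the same $E_i$, then so does $(c,c'')$. Otherwise $\R(c,c')\sqcap\R(c',c'')=\lambda_1\sqcap\lambda_2$, which is below the degree of any two constants.

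The crossing conditions give $E_{a_i,\beta}=E_i$. Consider the program $\Prog_\times$:
\begin{equation}\label{eq:prog}
p(X,Y,U,V)\qg\top q_1(X,Y),\,q_2(U,V)\qquad\quad
q_1(X,X)\qg{a_1}\qquad\quad
q_2(X,X)\qg{a_2}
\end{equation}
By Lemma~\ref{lem:skeleton}, a ground atom $p(t_1,t_1',t_2,t_2')$ is derivable with qualification $\beta$ iff $t_1\mathrel{E_1}t'_1$ and $t_2\mathrel{E_2}t'_2$. Its proof then has three nodes.

Any finite set of $E_1$-constraints, $E_2$-constraints and equations can be written as a single goal of this form, with a linear increase in size. Replace each equation by an $E_1$-constraint and an $E_2$-constraint. Then merge constraints of the same kind, using the fact that $f(t,u)\mathrel{E_i}f(t',u')$ iff $t\mathrel{E_i}t'$ and $u\mathrel{E_i}u'$.

An \emph{$h$-tree} is a complete binary $f$-tree of height $h$ with constants at its leaves. We index the leaves by $\{0,1\}^h$. The tree is \emph{Boolean} if all its left colours are $0$ or $1$, and it then \emph{represents} the Boolean function given by these colours. With colours taken modulo 3, define
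\begin{equation}\label{eq:K}
K_{i,0}=\langle i,i+1\rangle,\qquad K_{i,h+1}=f(K_{i,h},K_{i,h}).
\end{equation}

\begin{lemma}\label{lem:nand}
There is a fixed finite set of $E_1$- and $E_2$-constraints on $X,Y,Z,K_0,K_1,K_2$ and auxiliary variables with the following property. Let $h\ge0$, let $K_i=K_{i,h}$, and let $X,Y$ be Boolean $h$-trees. Then the auxiliary variables can be chosen to satisfy the constraints iff $Z$ is a Boolean $h$-tree that represents the NAND of the functions represented by $X$ and $Y$.
\end{lemma}

\begin{proof}
Write $\m{apart}(U,V)$ for the two constraints $U\mathrel{E_1}U'$ and $U'\mathrel{E_2}V$, with $U'$ fresh. Suppose that one of $U,V$ is an $h$-tree. Then $U'$ exists iff both are $h$-trees and, at every leaf, the left colour of $U$ differs from the right colour of $V$. In particular, $\m{apart}(U,K_{i-1})$ excludes the left colour $i$ from $U$, and $\m{apart}(K_i,V)$ excludes the right colour $i$ from $V$. So we can require $Z$ to be a Boolean $h$-tree.

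The NAND relation is defined by the clauses $x\vee z$, $y\vee z$ and $\neg x\vee\neg y\vee\neg z$. Since literals may be repeated, it suffices to impose a clause
\[
(x_0\ne\alpha_0)\vee(x_1\ne\alpha_1)\vee(x_2\ne\alpha_2),\qquad\alpha_i\in\{0,1\},
\]
on the left colours $x_i$ of three Boolean $h$-trees $X_i$, at every leaf. For $i=0,1,2$ choose a colour $\gamma_i\notin\{i,\alpha_i\}$, taking $\gamma_i=2$ if $\alpha_i=i$. Introduce fresh variables $C,V_i,U_i$. Restrict the left colours of $V_i$ to $\{i,\gamma_i\}$ and the right colours of $U_i$ to $\{\gamma_i,\alpha_i\}$, and add
\[
\m{apart}(V_i,C),\qquad\m{apart}(V_i,U_i),\qquad\m{apart}(X_i,U_i).
\]
All the fresh variables must be $h$-trees, and different leaves do not interact. Fix a leaf. Let $c$ and $u_i$ be the right colours of $C$ and $U_i$ there, and $v_i$ the left colour of $V_i$.

If $c=i$, then $v_i=\gamma_i$, so $u_i=\alpha_i$, so $x_i\ne\alpha_i$. Hence the clause holds. Conversely, suppose that $x_i\ne\alpha_i$. Put $c=i$, $v_i=\gamma_i$ and $u_i=\alpha_i$. For $j\ne i$, put $v_j=j$ and choose $u_j\in\{\gamma_j,\alpha_j\}\setminus\{j,x_j\}$. This set is not empty. If $\alpha_j\ne j$, both candidates differ from $j$, and at least one differs from $x_j$. If $\alpha_j=j$, then $\gamma_j=2$ will do. The remaining colour of each of these trees is unconstrained, so the choices can be realized by constants.
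\end{proof}

We now force a term to be the truth table of a multiplexer that reads its data before its address. Such a function has exponentially many subfunctions, a standard fact about decision diagrams \cite{Weg00}. The point is that $O(\log k)$ constraints suffice for each of the $k$ data bits.

\begin{lemma}\label{lem:mux}
For every $k=2^\ell$ with $\ell\geq1$, there is a solvable set of $E_1$-constraints, $E_2$-constraints and equations, of total size $O(k\log k)$, all of whose solutions have DAG size at least $2^k$.
\end{lemma}

\begin{proof}
Regard the $K_{i,h}$ for $h\le\ell+k$ as variables, and include the equations \eqref{eq:K}. For $1\le i\le\ell$ and $i\le h<\ell+k$, include
\[
A_{i,i}=f(K_{0,i-1},K_{1,i-1}),\qquad A_{i,h+1}=f(A_{i,h},A_{i,h}).
\]
Then $A_{i,h}$ represents the $i$-th of its $h$ arguments, counted from the end. Identify $\{0,1\}^\ell$ with $\{0,\dots,k-1\}$, and call the last $\ell$ arguments the \emph{address}.

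Put $M_0=K_{0,\ell}$. For $0\le j<k$, require $Y_j$ to be a Boolean $(\ell+j)$-tree that represents
\[
M_j\vee[\,\text{the address equals }j\,],
\]
and put $M_{j+1}=f(M_j,Y_j)$. The displayed function is computed from $M_j$ and $A_{1,\ell+j},\dots,A_{\ell,\ell+j}$ by $O(\ell)$ NAND gates. Lemma~\ref{lem:nand} expresses each gate by a bounded number of constraints, so the total size is $O(k\ell)$. The set is solvable, because the gates can be satisfied one after another.

By induction on $j$, in any solution the left colour of $M_j$ at the leaf $b_{j-1}\cdots b_0\,w$, with address $w$, is $b_w$ if $w<j$ and $0$ otherwise. Hence the subterm of $M_k$ at position $b_{k-1}\cdots b_0$ represents the function $w\mapsto b_w$. These $2^k$ subterms are pairwise distinct.
\end{proof}

\begin{theorem}\label{th:lower}
If $\D$ has a crossing, then every finite $QLP(\D)$ program equivalent to $\Prog_\times$ has overhead $2^{\Omega(n/\log n)}$.
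\end{theorem}

\begin{proof}
Let $G_k=\at A\beta$ be the goal that expresses the constraints of Lemma~\ref{lem:mux}. It has size $O(k\log k)$ and cost 3 in $\Prog_\times$. Let $\Q$ be equivalent to $\Prog_\times$, and take a proof from $\Q$ of an answer $\sigma$, with $\kappa$ nodes.

The equations of its skeleton have total size at most $|G_k|+c_\Q\kappa$, where $c_\Q$ depends only on $\Q$. A most general unifier $\mu$ can be represented on the nodes of the equations themselves \cite{PW78}, so its DAG size is at most $|G_k|+c_\Q\kappa$. Since $A\sigma$ is an instance of $A\mu$, the atom $A\mu$ contains no auxiliary symbol.

Replace the variables remaining in $\mu$ by a constant of $\Sigma$, obtaining $\mu'$. This does not increase the DAG size. For a $QLP(\D)$ program, condition \eqref{eq:value} does not depend on the substitution. Thus $\Q\vdash\at{A\mu'}{\beta}$, and so $\Prog_\times\vdash\at{A\mu'}{\beta}$. Therefore $\mu'$ solves the constraints of Lemma~\ref{lem:mux}, and
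\[
2^k\le|G_k|+c_\Q\kappa .
\]
Given a large $n$, we can choose a power of two $k=\Omega(n/\log n)$ with $|G_k|+3\le n$. The bound follows.
\end{proof}

One may also allow \emph{compound} goals $\at{A_1}{\beta_1},\dots,\at{A_j}{\beta_j}$, with a separate threshold for each atom. An answer is then one substitution for all the atoms, and sizes and numbers of nodes are added. The dividing line for such goals is simpler.

\begin{corollary}
For compound goals, $T_\R(\Prog)$ has overhead $2^{O(n/\log n)}$, and $O(n^5)$ if $\D$ is totally ordered. If $\D$ is not totally ordered, there is a similarity relation for which every equivalent of the one-clause program $q(X,X)\qg\top$ has overhead $2^{\Omega(n/\log n)}$.
\end{corollary}

\begin{proof}
For the upper bounds, take the union of the systems of the individual atoms and argue as in Theorem~\ref{th:upper}, now using the second part of Lemma~\ref{lem:cuts}. For the lower bound, define $\R$ as above from any two incomparable elements $\lambda_1,\lambda_2$. Then $E_{\top,\lambda_i}=E_i$. The proof of Theorem~\ref{th:lower} applies to the goal $\at{q(t_1,t_1')}{\lambda_1},\ \at{q(t_2,t_2')}{\lambda_2}$, with the equations of both skeletons unified together.
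\end{proof}

\subsection{Ground Goals}

Theorem~\ref{th:lower} exploits the fact that an answer has to be constructed. For a ground goal it is enough to certify that the intermediate terms exist, and a plan is a shorter certificate than a solution.

\begin{theorem}\label{th:groundupper}
Every finite $SQLP(\R,\D)$ program $\Prog$ over a finite signature has an equivalent $QLP(\D)$ program that meets the bounds of Theorem~\ref{th:upper} and has ground overhead $2^{O(\sqrt n)}$.
\end{theorem}

\begin{proof}
Let $\Delta$ be the finite set of non-$\bot$ meets of values of $\R$ on constructors. It contains every non-$\bot$ value of $\R$ on ground terms. Let $\Lambda$ consist of $\Delta$ and the values $e,w$ of all rules. \emph{Value expressions} are built from a constant $\m{top}$, a binary symbol $\m{meet}$ and unary symbols $\m{att}_d$ for $d\in\Lambda$. These denote $\top$, $\sqcap$ and attenuation by $d$. The clauses
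\[
\m{val}(\m{top})\qg\top\qquad
\m{val}(\m{meet}(F,F'))\qg\top\m{val}(F),\m{val}(F')\qquad
\m{val}(\m{att}_d(F))\qg d\m{val}(F)
\]
derive $\at{\m{val}(F)}{d'}$ exactly when $d'\neq\bot$ is at most the value of $F$. The proof has size $|F|$.

Consider the following nondeterministic Turing machine, whose input is a ground $\Sigma$-atom $A$.
\begin{enumerate}
\item Guess a skeleton whose predicate symbols match, and a degree $\delta\in\Delta$ for each condition $X\sim Y$ in it.
\item Form the system consisting of the equations for $A$ and the constraints $X\mathrel{E_{\top,\delta}}Y$.
\item Guess a plan for this system and verify Definition~\ref{def:plan}.
\item Output a value expression for the right-hand side of \eqref{eq:value}, with each guessed $\delta$ in place of $\R(X\theta,Y\theta)$.
\end{enumerate}
The machine needs only finitely many fixed equivalences and does no computation in $\D$. Suppose that it outputs $F$. The solution of the plan satisfies $\delta\sqsubseteq\R(X\theta,Y\theta)$ for all conditions. So Lemma~\ref{lem:skeleton} gives $\Prog\vdash\at Ad$ for every $d\neq\bot$ that is at most the value of $F$.

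Conversely, let $G=\at A\beta$ satisfy $|G|+\cost_\Prog(G)\le n$. The machine can guess the skeleton and the exact degrees of a smallest ground proof, and then the plan of Proposition~\ref{prop:general}(2). Verification takes time polynomial in $n$ and the number of columns. So in time $2^{O(\sqrt n)}$ it outputs an expression whose value is at least $\beta$.

Definite programs simulate nondeterministic Turing machines with proofs of size polynomial in the running time (see \cite{Sha84}). Using fresh predicates and attenuation value $\top$, we can thus define $\m{out}_p(\bar X,F)$ to write $p(\bar X)$ on the tape, run the machine and parse its output. The first phase is a structural recursion with clauses only for the constructors of $\Sigma$, so it succeeds only on ground $\Sigma$-terms. Add these clauses and those for $\m{val}$ to $T_\R(\Prog)$, together with
\[
p(\bar X)\qg\top\m{out}_p(\bar X,F),\ \m{val}(F)
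\]
for each predicate $p$ of $\Sigma$. This last clause derives only qualified ground $\Sigma$-atoms that are derivable from $\Prog$. So the induction in the proof of Theorem~\ref{th:upper} still establishes equivalence. All proofs from $T_\R(\Prog)$ remain available, and ground goals acquire proofs of the required size.
\end{proof}

The \emph{nondeterministic exponential time hypothesis} (NETH, see \cite{CGI16}) asserts that, for some $\epsilon>0$, unsatisfiability of 3-CNF formulas with $m$ variables is not in nondeterministic time $O(2^{\epsilon m})$. We also use the sparsification lemma \cite{IPZ01}. For every $\epsilon>0$, it rewrites a 3-CNF formula with $m$ variables, in time $2^{\epsilon m}m^{O(1)}$, as a disjunction of at most $2^{\epsilon m}$ 3-CNF formulas on the same variables, each with $O_\epsilon(m)$ clauses.

\begin{theorem}\label{th:groundlower}
Assume NETH. If $\D$ has a crossing, there is an $SQLP(\R,\D)$ program with no equivalent $QLP(\D)$ program of ground overhead $2^{o(\sqrt n)}$.
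\end{theorem}

\begin{proof}
Keep $\R$, $\beta$ and the clauses for $q_1,q_2$ from Subsection~\ref{sec:lower}. All new symbols are similar only to themselves. Read the following first as a classical program in which $q_i$ means $E_i$. Here $[X|L]$ is the usual list notation, and $\bar K$ abbreviates three arguments $K_0,K_1,K_2$.
\begin{align*}
&\m{taut}(M,C)\gets\m{inputs}(M,\bar K,L),\ \m{run}(C,\bar K,L)\\
&\m{inputs}(0,\langle0,1\rangle,\langle1,2\rangle,\langle2,0\rangle,[\,])\gets\\
&\m{inputs}(s(M),f(K_0,K_0),f(K_1,K_1),f(K_2,K_2),[f(K_0,K_1)|L'])\\
&\qquad\gets\m{inputs}(M,\bar K,L),\ \m{pad}(L,L')\\
&\m{pad}([\,],[\,])\gets\qquad\quad\m{pad}([X|L],[f(X,X)|L'])\gets\m{pad}(L,L')\\
&\m{nth}(0,[X|L],X)\gets\qquad\quad\m{nth}(s(I),[Y|L],X)\gets\m{nth}(I,L,X)\\
&\m{run}([\,],\bar K,[X|L])\gets q_1(X,K_1)\\
&\m{run}([\m{gate}(I,J)|C],\bar K,L)\\
&\qquad\gets\m{nth}(I,L,X),\ \m{nth}(J,L,Y),\ \m{nand}(X,Y,Z,\bar K),\ \m{run}(C,\bar K,[Z|L])
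\end{align*}
The predicate $\m{nand}$ has one clause, whose body is given by Lemma~\ref{lem:nand}.

On the numeral $m$, the predicate $\m{inputs}$ produces the trees $K_{i,m}$ and a list of Boolean $m$-trees that represent the $m$ variables. Encode a NAND circuit with $m$ inputs and $g\ge1$ gates as a list $C$, using unary indices into the list of values computed so far. The ground atom $\m{taut}(s^m(0),C)$ is derivable iff the last gate is identically 1. Its size is $O((m+g)^2)$, and so is the size of its proof when there is one.

To obtain an $SQLP(\R,\D)$ program with this behaviour, rewrite each of these clauses $P(t_1,\dots,t_j)\gets\bar B$ as
\[
P(X_1,\dots,X_j)\qg\top\m{eq}(X_1,t_1),\dots,\m{eq}(X_j,t_j),\bar B
\]
with fresh $X_i$, and add $\m{eq}(X,Y)\qg\top q_1(X,Y),q_2(X,Y)$. Now only the heads for $q_1$ and $q_2$ involve similarity, and only their clauses attenuate. By Lemma~\ref{lem:skeleton}, in ground proofs at threshold $\beta$ the predicate $q_i$ means $E_i$ and $\m{eq}$ means equality. The size of proofs grows by a constant factor.

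Suppose that an equivalent program $\Q$ has ground overhead $2^{o(\sqrt n)}$. A tautological circuit is then certified by a skeleton of $\Q$ with $2^{o(m+g)}$ nodes. By Lemma~\ref{lem:skeleton}, checking the certificate amounts to a syntactic unification and the tests $\beta\sqsubseteq a_u$. Unification takes polynomial time. So do the tests, whatever $\D$ is. Indeed, $a_u$ is determined by the vector that counts how often each attenuation value of $\Q$ occurs on the path to $u$. The vectors that fail the test form an upward closed set. By Dickson's lemma this set has finitely many minimal elements, which can be built into the checker.

Hence, for all constants $c,\epsilon>0$, tautologies with $g\le cm$ can be recognized in nondeterministic time $O(2^{\epsilon m})$. Apply this to the negation of each formula produced by the sparsification lemma. Unsatisfiability of 3-CNF formulas is then in nondeterministic time $O(2^{3\epsilon m})$ for every $\epsilon>0$, contrary to NETH.
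\end{proof}

An unconditional superpolynomial bound for ground goals would separate NP from PSPACE. To see this, guess blocks as in Definition~\ref{def:plan}(1). Call a column of a block \emph{good} if, for every parent $s$ having that block as its $i$-th child, some good column of $s$ is a permissible image of it under $g_{s,i}$. A plan on these blocks exists iff every block has a good column that can serve as its root column. This recursion has depth at most $N$, so solvability of systems is in PSPACE, as it is for subtyping constraints \cite{Fre02}. If $\mathrm{NP}=\mathrm{PSPACE}$, step 3 of the machine in Theorem~\ref{th:groundupper} can therefore be replaced by a nondeterministic polynomial-time test, and the ground overhead becomes polynomial.

\subsection{Comparison to Related Approaches}\label{sec:related}

The transformation $T_\R$ keeps the linearized heads and the $\m{pay}$ predicates of \cite{CRR08}. A predicate that emulates similarity-based unification appears already in \cite{MOV04}, and again in \cite{CRR14}. Checking a list of pairs closed under taking arguments is the usual way to certify a bisimulation. What makes it effective here is that some answer always has small DAG size, by Propositions~\ref{prop:nested} and~\ref{prop:general}.

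The copying step of Proposition~\ref{prop:nested} resembles variable elimination in Sessa's algorithm \cite{Ses02}. The authors of \cite{CRR14} observed that goal solving based on that algorithm can miss solutions when clauses are attenuated, even if $\R$ is transitive. Lemma~\ref{lem:mux} gives a limit on any repair over domains with a crossing. It bounds the size of the answers themselves, so it applies to every procedure that returns substitutions as term graphs. This includes tabled evaluation, and any extension of similarity-based resolution of the kind proposed as future work in \cite{CRR08}, if it returns answers in that form.

Dundua, Kutsia, Marin and Pau \cite{DKMP20} give a terminating, sound and complete algorithm for constraints over several similarity relations. Our systems are constraints of that kind. For fixed finite signatures, Proposition~\ref{prop:general} and Lemma~\ref{lem:mux} determine the worst-case DAG size of their smallest solutions as $2^{\Theta(N/\log N)}$, with two relations sufficing for the lower bound. The proof of Proposition~\ref{prop:general} uses neither transitivity nor symmetry. It therefore also applies to proximity constraints between symbols of equal arity \cite{KP20}.

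The closest techniques come from structural subtyping. Tiuryn \cite{Tiu92} proved PSPACE-hardness by imposing a hard finite constraint problem on exponentially many leaves. Frey \cite{Fre02} proved the matching upper bound, and Niehren, Priesnitz and Su \cite{NPS05} related the problem to modal logic. Separating shapes from labels, and treating the labels position by position, are ideas from this line of work. Our six constants are the edges of a hexagon, the smallest of the crowns shown to be intractable in \cite{PT96}. The clause gadget in Lemma~\ref{lem:nand} is a list-colouring gadget of a familiar kind (compare \cite{Kra93}). The contributions of the present paper are the criterion on $\D$, the counting arguments behind the exponents $n/\log n$ and $\sqrt n$, and the matching bounds for arbitrary equivalent programs.

\subsection{A Goal Solving Example}

We finish by showing that the original transformation is exponential even where a polynomial one exists. Work over $\U$, with constants $a,b$ such that $\R(a,b)=\frac12$ and a binary constructor $f$. Let $\Prog$ be the program \eqref{eq:prog} with $a_1=\frac12$ and $a_2=1$. At threshold $\frac12$, the predicate $q_1$ enforces equality, while $q_2$ accepts terms of similarity $\frac12$. Consider the goal of size $O(k)$ that uses $q_1$ to impose
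\[
X_0=a,\quad Y_0=b,\quad X_{i+1}=f(X_i,X_i),\quad Y_{i+1}=f(Y_i,Y_i)\qquad(0\le i<k),
\]
and uses $q_2$ to compare $X_k$ with $Y_k$. It has a unique answer $\sigma$, whose proof from $\Prog$ has three nodes.

The program $S_\R(\Prog)$ must derive $X_k\sigma\sim Y_k\sigma$. No two corresponding subterms are equal, so the fact $X\sim X$ never applies, and the proof has at least $2^k$ nodes. In contrast, $T_\R(\Prog)$ checks the list of pairs $(X_k\sigma,Y_k\sigma),\dots,(X_0\sigma,Y_0\sigma)$ with $O(k)$ nodes.

Thus $S_\R(\Prog)$ has overhead $2^{\Omega(n)}$. This is its worst case over any domain. The solution of a plan has height less than the number of variables, so the terms needed have size $2^{O(n)}$, and $\Prog_\sim$ compares terms in a number of steps linear in their size.

\section{Conclusions}\label{sec:conclusions}

The reduction of $SQLP(\R,\D)$ to $QLP(\D)$ in \cite{CRR08} works uniformly over all qualification domains, but its best possible cost depends on the domain. For finite programs and atomic goals, sharing brings the overhead down to a polynomial when $\D$ has no crossing. When $\D$ has a crossing, sharing gives $2^{O(n/\log n)}$, and three clauses suffice to show that no equivalent program improves the order of the exponent. With a separate threshold for each atom of a goal, the polynomial case consists exactly of the totally ordered domains. For ground goals over a domain with a crossing, the exponent drops to $\sqrt n$, and its optimality rests on NETH.

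All these bounds concern shortest successful derivations. The upper bounds do not provide a strategy for finding them, and we have not tried to minimize the degree of the polynomial. It would also be interesting to know, for a domain with a crossing, which individual similarity relations allow polynomial overhead.

\end{document}
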